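\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{lem}{Lemma}
\newtheorem{thme}{Theorem}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{rmk}{Remark}

\begin{document}

\title{The Minimal Number of Events for Boundary Heating Control of the One-phase Stefan Problem from Sampled Interface Positions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many events are needed to regulate the one-phase Stefan problem at a prescribed exponential rate, when the boundary heat flux is nonnegative and only the interface position is measured, and only at events. The material constants and the initial interface are known. The initial temperature is unknown but lies below a known linear profile whose heat content does not exceed that of the setpoint $s_r$. For every rate $b$ up to the largest possible one, $b^*=\pi^2\alpha/(4s_r^2)$, where $\alpha$ is the diffusivity, a set-membership observer and a \textit{Zero-Order-Hold} controller give $H^1$ convergence at rate $b$ with $\log_R t+O(1)$ events in $[0,t]$. The base $R$ solves an explicit quartic equation. The model validity conditions hold, and bounded sensor errors cause at most a proportional offset. Conversely, no deterministic Zero-Order-Hold strategy that regulates all admissible profiles can save more than a bounded number of events along a trajectory that converges at rate $b$ from the interior of the admissible set. If arbitrary nonnegative inputs are allowed between events, the same holds with a larger base, equal to $2+\sqrt5$ at $b=b^*$.
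\end{abstract}

\section{Introduction}

Melting processes in casting, additive manufacturing, and thermal energy storage are commonly described by the Stefan problem. In its one-phase form, a heat equation holds in the liquid, and the heat that reaches the solid moves the interface. The control task is to place the interface at a setpoint by heating the opposite end. A heater cannot take back what it has supplied, so the controller has to learn how much heat is already stored before it adds more.

Feedback laws for this task have been derived from the enthalpy \citep{petrus} and by backstepping. The work \citep{kdk} gives a backstepping controller, an observer driven by the position and velocity of the interface, and the resulting output feedback. Safe tracking under higher-order interface dynamics is treated in \citep{kk26}.

\textit{Zero-Order-Hold (ZOH)} implementation of the full-state law is analyzed in \citep{kkk19,kkk21} for sampling intervals below $1/c$, where $c$ is the control gain. An event-triggered design with actuator dynamics appears in \citep{kdemir}. The closest work to the present one is \citep{rd}. Its main theorem proves exponential convergence of an observer-based event-triggered loop, with a guaranteed rate below $\alpha/(32L^2)$, where $L>s_r$ is the length of the material. That design measures the position and the velocity continuously. Its dwell-times are also capped by $1/c$ to keep the input positive, so at least $\lfloor ct\rfloor$ events occur up to time $t$. For linear systems, periodic event-triggered and self-triggered designs are given in \citep{rd23}, and an abstract observer-based theory with continuous measurements in \citep{baloul}. We know of no earlier result on the least number of events for the Stefan problem.

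This paper finds that number up to an additive constant, for deterministic strategies that apply a nonnegative flux and read only the interface position, at event times. We assume known material constants, a known initial interface, and the bound on the initial temperature used in \citep{rd}, with a weaker restriction on the setpoint (Assumption \ref{ass1}). Let $0<b\le b^*=\pi^2\alpha/(4s_r^2)$. Put $d=1$ for ZOH inputs and $d=0$ if any open-loop input may be applied between events. Let $R>1$ solve
\begin{equation}\label{char}
\frac{R^2+6R+1}{R^{1+d}(R-1)^2}=\frac{b}{b^*}.
\end{equation}
Theorems \ref{thz} and \ref{thc} give convergence at rate $b$ with $\log_Rt+O(1)$ events up to time $t$. Compared with \citep{rd}, the number of updates drops from linear to logarithmic, one position reading per event replaces continuous sensing, the guaranteed rate can be taken more than $8\pi^2$ times larger, and sensor errors are allowed. The price is an observer that solves an optimization problem at each event. Theorem \ref{thl} is the converse. Any strategy that regulates all admissible profiles needs $\log_Rt-O(1)$ events along \emph{each} trajectory that starts in the interior of the admissible set and converges at rate $b$. Our event times are fixed in advance, so adapting them to the readings saves only a bounded number of events on such a trajectory.

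Several ideas come from elsewhere. Set-membership estimation is classical \citep{br}, and the energy balance was used for sampled-data design in \citep{kkk19}. Rapidly growing sampling times are used to recover initial data of linear equations on a fixed interval in \citep{dz,aak}. Our upper bound uses a cone argument of the kind familiar from inertial manifolds \citep{mps}. Our lower bound rests on the positivity of determinants of solutions of the heat equation \citep{km}. Such determinants were recently compared with those of eigenfunctions by \citet{zhu}, and total positivity is used to count samples for finite-dimensional systems in \citep{bar}. Here the determinants involve several times, the domain is a free boundary, and the exact exponential order is needed.

Section 2 states the model. Section 3 introduces the observer and the control law. Section 4 contains the main results, Section 5 discusses them, and Section 6 concludes.

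\textit{Notation:} We write $u[t]$ for the profile $u(\cdot,t)$, extended by zero beyond the interface, and $\Vert\cdot\Vert$ for the $L^2$ or $\ell^2$ norm. We put $\lambda_0=0$, and $\omega_k=(k-\frac12)\pi$, $\lambda_k=\omega_k^2$ for $k\ge1$. The letter $C$ denotes positive constants that may change from line to line but never depend on $t$ or on the indices $j,k,n$.

\section{Description of the One-phase Stefan Problem}

The liquid occupies $[0,s(t)]\subset[0,L]$. Its temperature $T$ and the interface obey
\begin{gather*}
T_t=\alpha T_{xx}\quad(0<x<s(t)),\qquad T(s(t),t)=T_m,\qquad -\kappa T_x(0,t)=q(t),\\
\dot s(t)=-\beta T_x(s(t),t),\qquad T(x,0)=T_0(x),\qquad s(0)=s_0.
\end{gather*}
Here $q$ is the input, and the melting temperature $T_m$ and the constants $\alpha,\beta,\kappa>0$ are known. The model is valid as long as
\begin{equation}\label{mv}
T(x,t)\ge T_m,\qquad 0<s(t)<L.
\end{equation}

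\begin{ass}\label{ass1}
The constants $s_0,H>0$ are known, and the unknown profile $T_0\in C^1[0,s_0]$ satisfies $0\le T_0(x)-T_m\le H(s_0-x)$. The setpoint satisfies $s_0+\frac{\beta s_0^2}{2\alpha}H\le s_r<L$.
\end{ass}

In \citep{rd}, the lower bound on $s_r$ is required with a constant $\hat H_u>H$ in place of $H$.

We measure lengths in units of $s_r$ and time in units of $s_r^2/\alpha$. We set $u=\beta(T-T_m)/\alpha$, and write $q$ for $\beta s_rq/(\alpha\kappa)$ and $H$ for $\beta s_rH/\alpha$. The system becomes
\begin{equation}\label{pl}
u_t=u_{xx},\qquad u(s(t),t)=0,\qquad -u_x(0,t)=q(t),\qquad \dot s(t)=-u_x(s(t),t).
\end{equation}
The setpoint is now $1$, the rate $b^*$ is $\lambda_1$, and Assumption \ref{ass1} gives
\[
u_0\in\mathcal K:=\{\phi\in C^1[0,s_0]:\ 0\le\phi(x)\le H(s_0-x)\},\qquad s_0+Hs_0^2/2\le1 .
\]
Inputs are always nonnegative, and bounded and piecewise continuous on bounded intervals. We consider \eqref{pl} on the half-line and verify \eqref{mv} for the closed loop. The following result is from \citep{cp}; see also Lemma 1 of \citep{kkk19}.

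\begin{lem}\label{lwp}
For every $u_0\in\mathcal K$ and every such input, \eqref{pl} has a unique classical solution for $t\geq0$. It satisfies $u\ge0$ and $\dot s\ge0$.
\end{lem}

Integration of \eqref{pl} gives the energy balance
\begin{equation}\label{en}
E(t):=s(t)+\int_0^{s(t)}u(x,t)\,dx=E(0)+\int_0^tq(\xi)\,d\xi .
\end{equation}

\begin{rmk}\label{rrate}
If $\Vert u[t]\Vert+|s(t)-1|\to0$, then $E$ increases to $1$, so $s\le E\le1$ at all times. The condition $s_0+Hs_0^2/2\le1$ is therefore necessary for regulating all of $\mathcal K$. Moreover, if $u_0\not\equiv0$, no rate above $\lambda_1$ is possible. Indeed, for any $\ell<1$ and large $t$, the function $F=\int_0^\ell u\cos(\pi x/2\ell)\,dx$ satisfies $0<F\le1-s$ and $\dot F\ge-\lambda_1\ell^{-2}F$.
\end{rmk}

\begin{lem}\label{lap}
Let $u_0\in\mathcal K$ and $\int_0^{\bar t}q\le1$. The following hold on $[0,\bar t\,]$.
\begin{enumerate}
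\item[(a)] With $K=2H+4/s_0^2$, we have $u\le K(s(t)-x)$ for $s_0/2\le x\le s(t)$, and $\dot s\le K$.
\item[(b)] Suppose also that $s\le1$ and $q\le\bar q$, where $\bar q$ is $C^1$ and nonincreasing. Put
\[
B(t)=\bar q(t)+He^{-\lambda_1t}+\int_0^te^{-\lambda_1(t-\xi)}|\bar q'(\xi)|\,d\xi .
\]
Then $u(x,t)\le B(t)$, and $\dot s(t)\le2B(t-1)$ for $t\ge1$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Comparison with the Neumann problem on the half-line gives
\[
u(x,t)\le Hs_0+\int_0^t\frac{e^{-x^2/(4(t-\xi))}}{\sqrt{\pi(t-\xi)}}\,q(\xi)\,d\xi\le Hs_0+\frac1x .
\]
Fix $t'$. The function $K(s(t')-x)$ dominates $u$ on the parabolic boundary of $\{s_0/2<x<s(t),\ 0<t\le t'\}$, and hence inside. Both functions vanish at $(s(t'),t')$, so $\dot s(t')\le K$.

(b) Since $1-x\le\cos(\pi x/2)$ on $[0,1]$, the function $\bar q(t)(1-x)+(B(t)-\bar q(t))\cos(\pi x/2)$ is a supersolution with flux $\bar q$ and initial value at least $u_0$. Thus $u\le B$. For $t'-1<t\le t'$, comparison then gives
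\[
u(x,t)\le B(t'-1)\Big(\operatorname{erf}\frac{s(t')-x}{2\sqrt{t-t'+1}}+s(t')-x\Big).
\]
Comparing slopes at $(s(t'),t')$ yields the bound on $\dot s(t')$.
\end{proof}

\section{Set-membership Observer and Boundary Control}

Let $0=t_0<t_1<\cdots$ be the event times. At $t_j$, $j\ge1$, the sensor returns a number $y_j$ with $|y_j-s(t_j)|\le\nu$, where $\nu\ge0$ is known. Let $s(t;\phi)$ be the interface produced from the initial profile $\phi$ by the input applied so far. The observer keeps the profiles that agree with the readings and returns their largest initial energy:
\begin{equation}\label{ob}
\mathcal K_j=\{\phi\in\mathcal K:\ |s(t_i;\phi)-y_i|\le\nu\text{ for }1\le i\le j\},\qquad
\hat E_j=\sup_{\phi\in\mathcal K_j}\Big(s_0+\int_0^{s_0}\phi\,dx\Big).
\end{equation}
Put $\hat E_{-1}=1$. Given a heating time $0<h_j\le t_{j+1}-t_j$, the controller supplies the heat that the last reading has shown to be safe:
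\begin{equation}\label{ct}
q(t)=\frac{\hat E_{j-1}-\hat E_j}{h_j}\ \text{ on }[t_j,t_j+h_j),\qquad q(t)=0\ \text{ on }[t_j+h_j,t_{j+1}).
\end{equation}

The next lemma controls the observer error. Counting backwards from the last reading, the $k$-th interval reduces the uncertainty in the energy at nearly the rate $\lambda_k$.

\begin{lem}\label{lid}
There is $C_0>0$, depending only on $s_0$, with the following property. Let $(u_1,s_1)$ and $(u_2,s_2)$ be solutions with initial profiles in $\mathcal K$, energies $E_1,E_2$, and a common input. Let $n\geq 1$ and $\tau_1>\dots>\tau_{n+1}\ge0$. Suppose that
\[
\tau_k-\tau_{k+1}\ge2\ln(16n),\qquad|s_1(\tau_k)-s_2(\tau_k)|\le2\nu\qquad(1\le k\le n),
\]
and that $s_1,s_2\le1$ and $\dot s_1+\dot s_2\le\varepsilon\le1/(C_0n^3)$ on $[\tau_{n+1},\tau_1]$. Then
\[
|E_1(0)-E_2(0)|\le4\nu+2(8n)^n\big\Vert (u_1-u_2)[\tau_{n+1}]\big\Vert\exp\Big(-\sum_{k=1}^n(\lambda_k-C_0n^3\varepsilon)(\tau_k-\tau_{k+1})\Big).
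\]
\end{lem}

\begin{proof}
\textit{Step 1: modal equations.} Put $w=u_1-u_2$, $\sigma=\max(s_1,s_2)$, and $\psi_k=\sqrt2\cos(\omega_kx/\sigma)$. Define $z=(a_0,a_1,\dots)$ by
\[
a_0=E_1-E_2,\qquad a_k=\int_0^\sigma w\psi_k\,dx\quad(k\ge1).
\]
By \eqref{en}, $a_0$ is constant. The other $a_k$ are the coefficients of $y\mapsto\sigma w(\sigma y,t)$ in the orthonormal basis $\sqrt2\cos(\omega_ky)$ of $L^2(0,1)$. The function $1$ has coefficients $c_k=(-1)^{k-1}\sqrt2/\omega_k$. Hence $\sum_{k\geq1}a_k^2\le\Vert w\Vert^2$, $\int|w|\,dx\le\Vert z\Vert$, and
\begin{equation}\label{out}
s_1-s_2=a_0-\sum_{k\ge1}c_ka_k,\qquad\sum_{k\geq1} c_k^2=1,\qquad|c_k|\ge\frac1{3k}.
\end{equation}
We differentiate $a_k$ and integrate by parts. The input cancels, and almost everywhere
\[
\dot a_k=-\lambda_k\sigma^{-2}a_k+\int_0^\sigma w\,\partial_t\psi_k\,dx-\dot s_1\psi_k(s_1,t)+\dot s_2\psi_k(s_2,t).
\]
Here $|\partial_t\psi_k|\le C\omega_k\varepsilon$. Since $\psi_k(\sigma,t)=0$, we also have $|\psi_k(s_i,t)|\le C\omega_k|s_1-s_2|\le C\omega_k\Vert z\Vert$. In the time variable $\theta=\int\sigma^{-2}dt$, therefore, $|da_k/d\theta+\lambda_ka_k|\le C\omega_k\varepsilon\Vert z\Vert$. For $h>0$, variation of constants gives
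\[
|a_k(\theta+h)-e^{-\lambda_kh}a_k(\theta)|\le C\varepsilon\,\omega_k^{-1}\sup_{[\theta,\theta+h]}\Vert z\Vert .
\]
The numbers $\omega_k^{-1}$ are square summable. For $C_0$ large, it follows first that the supremum is at most $2\Vert z(\theta)\Vert$, and then that
\begin{equation}\label{step}
\big\Vert z(\theta+h)-(e^{-\lambda_kh}a_k(\theta))_{k\ge0}\big\Vert\le\varepsilon_1\Vert z(\theta)\Vert,\qquad\varepsilon_1=C\varepsilon .
\end{equation}

\textit{Step 2: between readings.} Let $P_k=\Vert(a_l)_{l<k}\Vert$, $Q_k=\Vert(a_l)_{l\ge k}\Vert$, and $\eta=1/(16n)$. We claim, for $1\le k\le n$, that $P_k(\tau_k)\le Q_k(\tau_k)/\eta$ implies
\begin{equation}\label{cone}
P_k(\tau_{k+1})\le\eta Q_k(\tau_{k+1}),\qquad Q_k(\tau_k)\le e^{-(\lambda_k-C_0n^3\varepsilon)(\tau_k-\tau_{k+1})}Q_k(\tau_{k+1}).
\end{equation}
The $\theta$-length of $[\tau_{k+1},\tau_k]$ is at least $\tau_k-\tau_{k+1}$. Divide it into equal steps of length $h\in[1/(2\lambda_n),1/\lambda_n]$, and put $\gamma=6\varepsilon_1/\eta$. For $C_0$ large, $\gamma/h\le C_0n^3\varepsilon/5\le1/5$. Let $P,Q$ and $P^+,Q^+$ be the values of $P_k,Q_k$ at the start and at the end of a step. By \eqref{step},
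\[
Q^+\le e^{-\lambda_kh}Q+\varepsilon_1(P+Q),\qquad P^+\ge e^{-\lambda_{k-1}h}P-\varepsilon_1(P+Q).
\]
Suppose $P^+\le GQ^+$ with $\eta\le G\le1/\eta$. Since $\lambda_k-\lambda_{k-1}>2$ and $e^{\lambda_kh}<3$,
\[
P\le Ge^{-2h}Q+3(1+G)\varepsilon_1(P+Q)\le G(e^{-2h}+\gamma)Q+\gamma P .
\]
The bounds $\gamma\le h/5$ and $h\le1/\lambda_1$ give $e^{-2h}+\gamma\le e^{-h}(1-\gamma)$. Hence $P\le Ge^{-h}Q$, and then $Q^+\le e^{-\lambda_kh}(1+\gamma)Q$. We iterate backwards from $G=1/\eta$, replacing $G$ by $\max(\eta,Ge^{-h})$ at each step. The total length is at least $2\ln(1/\eta)$, so \eqref{cone} follows.

\textit{Step 3: at the readings.} We may assume $|a_0|>4\nu$. Then $|s_1-s_2|\le|a_0|/2$ at $\tau_1,\dots,\tau_n$. At $\tau_1$, \eqref{out} gives $P_1=|a_0|\le2Q_1$, so \eqref{cone} holds for $k=1$. Suppose it holds for some $k<n$. At $\tau_{k+1}$, \eqref{out} gives
\[
|c_ka_k|\le(\tfrac12+\sqrt2)P_k+Q_{k+1}\le2\eta Q_k+Q_{k+1}.
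\]
Thus $|a_k|\le\frac38Q_k+3nQ_{k+1}$. Since $Q_k\le|a_k|+Q_{k+1}$, we obtain
\[
Q_k\le8nQ_{k+1},\qquad P_{k+1}\le2Q_k\le Q_{k+1}/\eta\qquad\text{at }\tau_{k+1}.
\]
So \eqref{cone} holds for $k+1$. Chaining these bounds on $Q_1,\dots,Q_n$ proves the lemma.
\end{proof}

\section{Event-based Boundary Control with the Fewest Events}

\begin{dfn}\label{dst}
An \emph{event-based strategy} selects at each event time $t_j$, as a deterministic function of $y_1,\dots,y_j$, the next event time $t_{j+1}\in(t_j,\infty]$ and the nonnegative input on $[t_j,t_{j+1})$. It is of \emph{type $d=1$} if this input must be constant (ZOH), and of \emph{type $d=0$} if there is no such restriction. We write $N(t)=\#\{j\ge1:t_j\le t\}$.
\end{dfn}

Both of our bounds are expressed through
\begin{align}
S_j&=\sum_{k=1}^j\lambda_k(t_{j+1-k}-t_{j-k})=\sum_{k=1}^j(\lambda_k-\lambda_{k-1})\,t_{j+1-k},\label{S}\\
\mu(R)&=\sum_{k\ge1}(\lambda_k-\lambda_{k-1})R^{-k}=\lambda_1\frac{R^2+6R+1}{R(R-1)^2}.\notag
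\end{align}
The function $R^{-d}\mu(R)$ decreases strictly from $\infty$ to $0$ on $(1,\infty)$. Let $R_d(b)$ be the unique root of $\mu(R)=bR^d$, which is equation \eqref{char}.

\begin{dfn}\label{dopt}
Let $d\in\{0,1\}$, $b\in(0,\lambda_1]$, and $A>0$ be design parameters, and let $R=R_d(b)$. The proposed strategy of type $d$ has two parts.
\begin{enumerate}
\item The event times: $t_j=A(R^j+R^{4j/5}-2)$.
\item The control action: the law \eqref{ob}, \eqref{ct}, with $h_j=t_{j+1}-t_j$ if $d=1$, and $h_j=R^{-j/2}(t_{j+1}-t_j)$ if $d=0$.
\end{enumerate}
\end{dfn}

\subsection{Avoidance of Zeno behavior and model validity}

\begin{thme}\label{thz}
Under Assumption \ref{ass1}, the strategy of Definition \ref{dopt} satisfies
\[
t_{j+1}-t_j\ge A(R-1)R^j,\qquad N(t)\le\log_R(1+t/A).
\]
For all sensor errors bounded by $\nu$, the input is nonnegative, and the closed loop has a unique solution for $t\ge0$, with $u\geq0$, $\dot s\ge0$, and $s\le E\le1$. In particular, \eqref{mv} holds.
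\end{thme}

\begin{proof}
The first two bounds follow from the formula for $t_j$. The sets $\mathcal K_j$ are nested and contain $u_0$, so $1\ge\hat E_0\ge\hat E_1\ge\dots\ge E(0)$. Thus $q\ge0$, and Lemma \ref{lwp} applies on $[0,t_{j+1}]$ for each $j$ in turn. By \eqref{ct},
\begin{equation}\label{sup}
\int_0^tq=1-\hat E_j\qquad\text{for }t_j+h_j\le t\le t_{j+1}.
\end{equation}
By \eqref{en}, every solution with initial profile in $\mathcal K_j$ has energy at most $1$ on $[0,t_{j+1}]$. This includes the true one.
\end{proof}

\subsection{Exponential convergence}

\begin{thme}\label{thc}
Under Assumption \ref{ass1} and the strategy of Definition \ref{dopt}, there is $M$, depending only on $s_0,H,b,A$, such that
\[
\Vert u[t]\Vert+\Vert u_x[t]\Vert+|s(t)-1|\le M\big(e^{-bt}+\nu\big)+e^{-\pi^2t}\Vert u_0'\Vert\qquad(t\ge0)
\]
for every $u_0\in\mathcal K$, every $\nu\ge0$, and all sensor errors bounded by $\nu$.
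\end{thme}

\begin{proof}
Put $\delta_j=\hat E_j-E(0)\in[0,1]$. Since $h_j\ge A(R-1)R^{j/2}$ and $t_{j+1}\le CR^j$, the law \eqref{ct} gives $q(t)\le C(1+t)^{-1/2}$. By Lemma \ref{lap} and the preceding proof, every solution with initial profile in $\mathcal K_j$ satisfies
\[
s\le1,\qquad u+\dot s\le C(1+t)^{-1/2}\qquad\text{on }[0,t_j].
\]
We apply Lemma \ref{lid} to such a solution and the true one, with $n=\lceil j/2\rceil$, $\tau_k=t_{j+1-k}$, and $\varepsilon=CR^{-j/4}$. Its hypotheses hold for all $j\ge j_0$, where $j_0$ depends only on $s_0,H,b,A$. The terms with $k>n$ in the first sum in \eqref{S} add up to at most $\lambda_jt_{j-n}\le Cj^2R^{j/2}$. Also $n^3\varepsilon t_j\le Cj^3R^{3j/4}$. Taking the supremum over $\mathcal K_j$, we find
\begin{equation}\label{del}
\delta_j\le4\nu+\exp\big(-S_j+Cj^3R^{3j/4}\big)\qquad(j\ge j_0).
\end{equation}

Let $\tilde R=R^{4/5}$. For $a\in\{R,\tilde R\}$ we have $\sum_{k=1}^j(\lambda_k-\lambda_{k-1})a^{j+1-k}\ge a^{j+1}\mu(a)-Cj$. Using $\mu(R)=bR^d$, we obtain
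\[
S_j\ge b\,t_{j+1+d}+A\big(\mu(\tilde R)-b\tilde R^d\big)\tilde R^{j+1}-Cj^2 .
\]
The bracket is positive because $\tilde R<R$, and $\tilde R^j$ outgrows $j^3R^{3j/4}$. So \eqref{del} yields
\begin{equation}\label{del2}
\delta_j\le4\nu+C\exp\big(-b\,t_{j+1+d}-R^{3j/4}\big)\qquad(j\ge0).
\end{equation}

Let $t_j+h_j\le t<t_{j+1}+h_{j+1}$. By \eqref{ct} and \eqref{sup}, we have $1-E(t)\le\delta_j$ and $q(t)\le\delta_j/h_{j+1}$. For both values of $d$, we have $t\le t_{j+1+d}+CR^{j/2}\le CR^j$. Hence \eqref{del2} gives
\[
1-E(t)+q(t)\le\bar q(t):=C\big(e^{-bt}(1+t)^{-2}+\nu\big).
\]
After enlarging $C$, this holds on $[0,h_0)$ as well. Since $b\le\lambda_1$, the corresponding function $B$ in Lemma \ref{lap} is at most $C(e^{-bt}+\nu)$. A bound of this form therefore holds for $u$, for $\dot s$, and for $1-s=1-E+\int u\,dx$.

Finally, $u_x$ is a solution of the heat equation, bounded on bounded time intervals, with boundary values $-q$ and $-\dot s$. Let $Z$ solve the heat equation on $(0,1)$ with zero boundary values and initial value $|u_0'|$, extended by zero. Since $b<4$, the function $e^{-bt}\cos(2x-1)$ is a positive supersolution on $[0,1]$. The maximum principle gives
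\[
|u_x|\le C\big(e^{-bt}\cos(2x-1)+\nu\big)+Z .
\]
As $\Vert Z[t]\Vert\le e^{-\pi^2t}\Vert u_0'\Vert$, the theorem follows.
\end{proof}

\subsection{Minimality of the number of events}

Given $n$ exact readings, we shall construct a second initial profile that gives the same readings and has more energy. The strategy must leave room for this energy until the next event. We first differentiate the readings with respect to the initial profile.

\begin{lem}\label{ldf}
Fix an input with $\int_0^{\bar t}q\le1$. Let $\varphi_0,\dots,\varphi_n\in C^3[0,s_0]$ vanish at $s_0$ together with their first two derivatives. Suppose that $u_0^p=u_0+\sum_ap_a\varphi_a''\in\mathcal K$ for $p$ in an open set, and let $(u^p,s^p)$ be the corresponding solutions. For $t\le\bar t$, the map $p\mapsto s^p(t)$ is $C^1$, and $\partial s^p(t)/\partial p_a=-\partial_xv_a(s^p(t),t)$, where
\begin{equation}\label{lin}
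\partial_tv_a=\partial_x^2v_a,\qquad v_a(s^p(t),t)=0,\qquad\partial_xv_a(0,t)=\varphi_a'(0),\qquad v_a(x,0)=\varphi_a(x).
\end{equation}
Both $v_a$ and $\partial_xv_a$ are continuous up to the boundary.
\end{lem}

\begin{proof}
For two parameters $p,p'$, let $w$, $\delta s$, and $\delta E$ be the differences of the temperatures, interfaces, and energies. Let $\sigma=\min(s^p,s^{p'})\le2$. Lemma \ref{lap}(a) gives $|w|\le K|\delta s|$ for $x\ge\sigma$. There $w$ has the sign of $\delta s$, so \eqref{en} gives $|\delta s|\le|\delta E|+\int_0^\sigma|w|\,dx$. Let $m$ be the maximum of $|\delta s|$ on $[t',t'+h]$, where $h\le1$. On this interval, for $x\le\sigma(t)$, the maximum principle gives
\[
|w(x,t)|\le\sup|w[t']|+Km\,e^{(t-t')/h}\frac{\cosh(x/\sqrt h)}{\cosh(\sigma(t')/\sqrt h)} .
\]
The last term is at most $Ke^{1+K}m$, and its integral over $(0,\sigma(t))$ is at most $Ke^{1+K}\sqrt h\,m$. For a small fixed $h$ we get $m\le2|\delta E|+4\sup|w[t']|$. Finitely many such steps give
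\begin{equation}\label{lip}
|w|+|\delta s|\le C_{\bar t}\,|p-p'|\qquad\text{on }[0,\bar t\,].
\end{equation}

We now use the classical transformation $V^p(x,t)=\int_x^{s^p(t)}(\xi-x)(1+u^p(\xi,t))\,d\xi$; cf.\ \citep{schatz}. It satisfies $V^p_t=u^p$, $V^p_{xx}=1+u^p$, and $V^p_x(0,t)=-E^p(t)$. On $0<x<\sigma(t)$, the quotient $v=(V^p-V^{p'})/|p-p'|$ therefore satisfies $v_t=v_{xx}=w/|p-p'|$, which is bounded by \eqref{lip}. At $x=\sigma(t)$,
\[
v=O(|p-p'|),\qquad-v_x=\frac{\delta s}{|p-p'|}+O(|p-p'|).
\]
Let $p$ and $p'$ tend to a common point, with $(p-p')/|p-p'|\to\chi$. The functions $v$ are uniformly Lipschitz and have uniformly bounded $v_{xx}$, so $v$ and $v_x$ are equicontinuous. Every subsequential limit solves \eqref{lin} with $\sum_a\chi_a\varphi_a$ in place of $\varphi_a$. This proves existence for \eqref{lin}, and uniqueness follows from the maximum principle. Consequently $\delta s/|p-p'|\to-\sum_a\chi_a\partial_xv_a(s^p(t),t)$. The map is thus strictly differentiable at every point, and hence $C^1$.
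\end{proof}

We choose the perturbations as follows. For $0\le y\le1$, put $\zeta=\cos(\pi y/2)$. Then $1-y=\frac2\pi\arcsin\zeta=\sum_{l\ge0}\gamma_l\zeta^{2l+1}$, with $\gamma_l>0$ and $\sum\gamma_l=1$. For $n\ge1$, define
\begin{equation}\label{bas}
f_0=1-y-\sum_{l=0}^n\gamma_l\zeta^{2l+1}=\sum_{l>n}\gamma_l\zeta^{2l+1},\qquad f_a=\zeta^{2(n-a)+3}\quad(1\le a\le n+1),
\end{equation}
and $\varphi_a(x)=f_a(x/s_0)$ for $0\le a\le n$. These functions vanish at $s_0$ as Lemma \ref{ldf} requires. We have $\varphi_0'(0)=-1/s_0$ and $\varphi_a'(0)=0$ for $a\ge1$. The power $\zeta^{2l+1}$ is a convex combination of $\cos(\omega_1y),\dots,\cos(\omega_{l+1}y)$, and the last coefficient is $4^{-l}$. In particular $|f_a'''|\le\omega_{n+1}^3$, so
\begin{equation}\label{size}
|\varphi_a''(x)|\le(\omega_{n+1}/s_0)^3(s_0-x).
\end{equation}

\begin{lem}\label{ldet}
In Lemma \ref{ldf}, take these $\varphi_a$, fix $p$, and write $s=s^p$. Let $0=t_0<\dots<t_n\le\bar t$ with $s(t_n)\le1$. Form the matrix $Y_{ia}=-\partial_xv_a(s(t_i),t_i)$, with rows $i=n,\dots,1$ and columns $a=0,\dots,n$. Let $\Delta_a$ be its determinant after column $a$ is deleted. Then $\Delta_0>0$ and $0\le\Delta_a\le\Gamma_n\Delta_0$, where
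\[
\Gamma_n=\exp\Big(Cn^3+\sum_{k=1}^n\big(\lambda_k\Theta_{n+1-k}-\lambda_{k-1}t_{n+1-k}\big)\Big)\ge1,\qquad\Theta_i=\sum_{l<i}\frac{t_{l+1}-t_l}{s(t_l)^2},
\]
and $C$ depends only on $s_0$ and $H$.
\end{lem}

\begin{proof}
\textit{Step 1: positivity.} Let $I\subset\{0,\dots,n\}$ with $i\le|I|\le n$, and put $k=|I|-i$. Let $F_{I,i}(x_1,\dots,x_k,t)$ be the determinant whose columns, for $a\in I$ in increasing order, are
\[
\big(v_a(x_1,t),\dots,v_a(x_k,t),Y_{ia},\dots,Y_{1a}\big)^{\top}.
\]
For $k=0$ it is a constant, and the empty determinant is $1$. The numbers $\Delta_a$ are the $F_{I,n}$. For $k\ge1$, we consider $F_{I,i}$ on the simplex $0<x_1<\dots<x_k<s(t)$, for $t_i\le t\le t_{i+1}$. It solves the heat equation in $k$ space variables, and vanishes on the faces $x_l=x_{l+1}$ and $x_k=s(t)$. Moreover,
\begin{align}
-\partial_{x_1}F_{I,i}\big|_{x_1=0}&=\begin{cases}s_0^{-1}F_{I\setminus\{0\},i}(x_2,\dots,x_k,t),&0\in I,\\0,&0\notin I,\end{cases}\label{neu}\\
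F_{I,i+1}\big|_{t=t_{i+1}}&=-\partial_{x_k}F_{I,i}\big|_{x_k=s(t_{i+1}),\ t=t_{i+1}}.\label{jump}
\end{align}
The maximum principle holds on this domain: a solution is nonnegative if it is nonnegative initially and on the Dirichlet faces, and its derivative $-\partial_{x_1}$ is nonnegative on $x_1=0$. (After a small positive multiple of $2+t-x_1$ is added, a negative minimum is impossible.)

At $t=0$, every $F_{I,0}$ is nonnegative. Indeed, by \eqref{bas} it is a positive combination of generalized Vandermonde determinants in which the nodes $\zeta$ and the exponents both decrease. On each interval we apply the maximum principle, first for $0\notin I$ and then for $0\in I$, and we pass to the next interval by \eqref{jump}. This gives $F_{I,i}\ge0$ for all $I$ and $i$.

\textit{Step 2: reduction to a fixed interval.} On $[t_i,t_{i+1}]$, define
\[
r_+=\min\{s(t_i)+K(t-t_i),\,s(t_{i+1})\},\qquad r_-=\max\{s(t_i),\,s(t_{i+1})-K(t_{i+1}-t)\}.
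\]
By Lemma \ref{lap}(a), $r_-\le s\le r_+$, with equality at every $t_i$. Each curve takes values in $[s_0,1]$ and has at most $2n$ affine pieces. Put $\theta^\pm(t)=\int_0^tr_\pm^{-2}$ and $\theta^\pm_i=\theta^\pm(t_i)$. Then
\begin{equation}\label{times}
t_i\le\theta_i^+,\qquad\theta_i^-\le\Theta_i,\qquad\theta^+_l-\theta^+_i\le\theta^-_l-\theta^-_i\quad(i<l).
\end{equation}
For $0\le a\le n+1$, let $g_a(y,\theta)$ solve the heat equation on $(0,1)$ with $g_a(1,\theta)=0$, $\partial_yg_a(0,\theta)=f_a'(0)$, and $g_a(\cdot,0)=f_a$. Put $o_a(\theta)=-\partial_yg_a(1,\theta)$. Define $G^\pm_{I,i}$ and $\Delta_a^\pm$ like $F_{I,i}$ and $\Delta_a$, with $g_a(x/r_\pm(t),\theta^\pm(t))$ in place of $v_a(x,t)$ and $o_a(\theta^\pm_i)$ in place of $Y_{ia}$. Step 1, applied on the fixed interval, shows that $G^\pm_{I,i}\ge0$.

On an affine piece of $r=r_\pm$, put $J(x,t)=r^{-1/2}e^{-\dot rx^2/(4r)}$. Direct differentiation shows that $J(x,t)g_a(x/r,\theta^\pm)$ solves the heat equation; this is the Appell transformation \citep{widder}. Hence $\Pi G^\pm_{I,i}$ solves the heat equation, where $\Pi=\prod_{l\le k}J(x_l,t)$. We have $J_x(0,t)=0$ and $D^{-1}\le\Pi\le D$, where $D=(e^{K}/s_0)^n$. We propagate the inequalities
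\begin{equation}\label{cmp}
F_{I,i}\le\Lambda G^+_{I,i}\quad(\text{all }I,\ x_k\le s),\qquad G^-_{I,i}\le\Lambda F_{I,i}\quad(0\notin I,\ x_k\le r_-).
\end{equation}
They hold at $t=0$ with $\Lambda=1$.

Suppose the first inequality holds at the start of a piece of $r_+$. For $0\notin I$, the maximum principle gives $F_{I,i}\le\Lambda D\Pi G^+_{I,i}\le\Lambda D^2G^+_{I,i}$ on the piece. For $0\in I$, this bound and \eqref{neu} show that on $x_1=0$
\[
-\partial_{x_1}F_{I,i}\le\Lambda D^3G^+_{I\setminus\{0\},i},\qquad-\partial_{x_1}(\Pi G^+_{I,i})=\Pi r_+^{-1}G^+_{I\setminus\{0\},i}\ge D^{-1}G^+_{I\setminus\{0\},i}.
\]
Therefore $F_{I,i}\le\Lambda D^4\Pi G^+_{I,i}\le\Lambda D^5G^+_{I,i}$ on the piece.

Suppose the second inequality holds at the start of a piece of $r_-$. On the face $x_k=r_-$ we have $G^-_{I,i}=0\le F_{I,i}$. So $\Pi G^-_{I,i}\le\Lambda DF_{I,i}$, and $G^-_{I,i}\le\Lambda D^2F_{I,i}$ on the piece.

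At $t_{i+1}$, both sides of each inequality in \eqref{cmp} vanish on $x_k=s(t_{i+1})$. We may thus compare normal derivatives there. By \eqref{jump}, the inequalities pass from $i$ to $i+1$ with $\Lambda$ multiplied by at most $1/s_0$. Altogether,
\begin{equation}\label{red}
0\le\Delta_a\le e^{Cn^2}\Delta_a^+,\qquad\Delta_0\ge e^{-Cn^2}\Delta_0^-.
\end{equation}

\textit{Step 3: the fixed interval.} Let $\ell_0<\dots<\ell_n$ be chosen from $\lambda_0,\dots,\lambda_{n+1}$, and let $0=\theta_0<\dots<\theta_n$. Put $W(\theta)=\prod_{i<l}(1-e^{-\lambda_1(\theta_l-\theta_i)})$. Then
\begin{equation}\label{van}
1\le\frac{|\det(e^{-\ell_k\theta_i})_{i,k=0}^n|}{W(\theta)\exp(-\sum_{k=0}^n\ell_k\theta_{n-k})}\le e^{Cn^3}.
\end{equation}
To see this, put $z_i=e^{-\lambda_1\theta_i}$ and note that $m_k=\ell_k/\lambda_1$ are integers in $[0,(2n+1)^2]$. Up to sign, the determinant is $\prod_{i<l}(z_i-z_l)=W(\theta)\prod_iz_i^{n-i}$ times a Schur polynomial. This polynomial has nonnegative coefficients with sum $\prod_{k<l}(m_l-m_k)/(l-k)\le e^{Cn^3}$. It contains $\prod_iz_i^{m_{n-i}-(n-i)}$ with coefficient one, and the exponent of this monomial dominates all the others \citep[Chapter I]{mac}. Since $z_0>\dots>z_n$, this monomial is the largest, and \eqref{van} follows.

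We have $o_a(0)=0$ for $a\le n$, and $o_{n+1}(0)=\pi/2$. Adding the row $i=0$ and the column $n+1$ therefore gives
\[
\tfrac\pi2\Delta_a^\pm=\big|\det\big(o_{a'}(\theta_i^\pm)\big)\big|,\qquad0\le i\le n,\quad a'\in\{0,\dots,n+1\}\setminus\{a\}.
\]
Each $o_{a'}$ is a combination of $e^{-\lambda_0\theta},\dots,e^{-\lambda_{n+1}\theta}$ with coefficients of modulus at most $\omega_{n+1}$. The Cauchy--Binet formula and \eqref{van}, in which $\ell_k\ge\lambda_k$, give
\[
\Delta_a^+\le e^{Cn^3}W(\theta^+)\exp\Big(-\sum_{k=1}^n\lambda_{k-1}\theta^+_{n+1-k}\Big).
\]
The functions $o_{n+1},\dots,o_1$ involve only $\lambda_1,\dots,\lambda_{n+1}$. Their coefficient matrix is triangular, with diagonal entries $\pm4^{1-k}\omega_k$. Hence
\[
\Delta_0^-\ge e^{-Cn^2}W(\theta^-)\exp\Big(-\sum_{k=1}^n\lambda_k\theta^-_{n+1-k}\Big)>0.
\]
By \eqref{times}, $W(\theta^+)\le W(\theta^-)$. The lemma now follows from \eqref{times} and \eqref{red}.
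\end{proof}

\begin{thme}\label{thl}
Let Assumption \ref{ass1} hold, and let the readings be exact. Consider any event-based strategy of type $d$ such that, for every initial profile in $\mathcal K$, the event times do not accumulate and $\Vert u[t]\Vert+|s(t)-1|\to0$. Let $u_0\in\mathcal K$ satisfy
\[
\varepsilon_0(s_0-x)\le u_0(x)\le(H-\varepsilon_0)(s_0-x)
\]
for some $\varepsilon_0>0$. Then the trajectory from $u_0$ has infinitely many events. If it satisfies $1-s(t)=O(e^{-bt})$ with $b>0$, then
\[
N(t)\ge\log_Rt-C\qquad(t\ge1),\qquad R=R_d(b),
\]
where $C$ may depend on the strategy, on $u_0$, and on $b$.
\end{thme}

\begin{proof}
By Remark \ref{rrate}, every closed-loop trajectory satisfies $s\le E\le1$, and so $\int q\le1$. Let $q,s,E,t_j$ belong to the trajectory from $u_0$. The profile $u_0+\varepsilon_0(s_0-x)$ receives the same input on $[0,t_1)$. Thus $E\le1-\varepsilon_0s_0^2/2$ there, and $t_1<\infty$.

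Suppose $t_n<\infty$. We keep the input $q$ fixed on $[0,t_n]$ and use the perturbations \eqref{bas}. By \eqref{size}, $u_0^p\in\mathcal K$ on the cube
\[
\max_a|p_a|<\varrho:=\frac{\varepsilon_0s_0^3}{(n+1)\omega_{n+1}^3}.
\]
Consider the equations $s^p(t_i)=s(t_i)$, $1\le i\le n$. Lemma \ref{ldet} applies at every solution $p$ in the cube. It gives the same $\Gamma_n$ at each of them, because $\Gamma_n$ depends only on the times and the readings. By Lemma \ref{ldf}, the implicit function theorem, and Cramer's rule, the solutions form locally a curve parametrized by $p_0$, with
\[
|dp_a/dp_0|=\Delta_a/\Delta_0\le\Gamma_n .
\]
The curve through $p=0$ therefore stays in $\max_a|p_a|\le\varrho/2$ while $0\le p_0\le\varrho/(2\Gamma_n)$. Being Lipschitz, it can be continued over this whole interval.

Let $p$ be its end point. By induction over the events, the strategy started from $u_0^p$ receives the same readings $y_1,\dots,y_n$. It thus selects the same times $t_1,\dots,t_{n+1}$ and the same input on $[0,t_{n+1})$. The energy of this trajectory exceeds $E$ by $-\sum_ap_a\varphi_a'(0)=p_0/s_0$, and it is at most $1$. Hence $1-E\ge\varrho/(2\Gamma_n)$ on $[0,t_{n+1})$. Since $E\to1$, we get $t_{n+1}<\infty$, which proves the first claim. We also get
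\begin{equation}\label{key}
-\ln\big(1-E(t_{n+1})\big)\le Cn^3+S_n+\sum_{k=1}^n\lambda_k(\Theta_{n+1-k}-t_{n+1-k}).
\end{equation}

Now suppose $1-E(t)\le1-s(t)\le Ce^{-bt}$. Since $\Theta_i\le t_i/s_0^2$, \eqref{key} first gives $t_{n+1}\le Cn^3(1+t_n)$. It follows that $\ln(1+t_n)\le Cn^2$, and that
\[
\Theta_i-t_i\le C+C\sum_{1\le l<i}l^3(1+t_l)e^{-bt_l}\le Ci^4 .
\]
The right side of \eqref{key} is therefore at most $S_n+Cn^7$. We claim that
\begin{equation}\label{rec}
b\,t_{n+1+d}\le S_n+Cn^7\qquad(n\ge1).
\end{equation}
For $d=0$ this is immediate. For $d=1$, the function $1-E$ is affine and nonnegative on $[t_{n+1},t_{n+2}]$. If this interval has length at least $1$, then
\[
1-E(t_{n+1})\le(t_{n+2}-t_{n+1})\big(1-E(t_{n+2}-1)\big)\le C(1+t_{n+2})e^{-bt_{n+2}}.
\]
If it is shorter, the last bound holds directly. Together with \eqref{key}, this proves \eqref{rec}.

Put $X_n=\max_{i\le n}t_iR^{-i}$. By \eqref{S}, $S_n\le X_nR^{n+1}\mu(R)=bR^{n+1+d}X_n$. So \eqref{rec} gives
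\[
X_{n+1+d}\le X_{n+d}+Cn^7R^{-n}.
\]
The increments are summable, so $t_n\le CR^n$ for all $n$. This is the stated bound on $N(t)$.
\end{proof}

\begin{rmk}
Theorem \ref{thl} assumes no minimal dwell-time, no uniform bound on the input, and no regularity of the strategy. It does require that the sensor be read only at events. It does not apply to schemes which, like that of \citep{rd}, monitor the interface continuously and count only input updates.
\end{rmk}

\section{Numerical Values and Discussion}

At $b=b^*$, equation \eqref{char} becomes $(R+1)(R^2-4R-1)=0$ for $d=0$, and $R^4-2R^3-6R-1=0$ for $d=1$. Thus
\[
R_0(b^*)=2+\sqrt5\approx4.236,\qquad R_1(b^*)\approx2.807 .
\]
At $b=b^*/10$, the two bases are about $15.8$ and $5.6$.

The paraffin example of \citep{rd} has $\alpha\approx1.17\times10^{-7}\,\mathrm{m^2/s}$, $s_r=2$ cm, $L=3$ cm, and $c=3\times10^{-4}\,\mathrm s^{-1}$. The rate guaranteed there is below $4.1\times10^{-6}\,\mathrm s^{-1}$, and at least $25$ updates occur in a day and $181$ in a week. Here $b^*\approx7.2\times10^{-4}\,\mathrm s^{-1}$. With ZOH, $b=b^*$, and $A$ equal to ten minutes, Theorem \ref{thz} allows at most $4$ events in the first day and $6$ in the first week. These figures are evaluations of the bounds, not simulations. They do not compare transients, since the constant $M$ depends on $A$ and has not been optimized.

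We make no claim about the cost of computing the supremum in \eqref{ob}. If the optimal base and rate are not required, a closed-form law already has a logarithmic event count.

\begin{rmk}\textit{(An explicit law)}
Let the readings be exact. Take any $R>1$, and put $t_j=A(R^j-1)$ and $h=t_1$. Let $\dot m=-m+q$ with $m(0)=Hs_0^2/2$, and write $m_j=m(t_j)$. Apply
\[
q=U_j/h\ \text{ on }[t_j,t_j+h),\qquad U_j=\max\{0,\,1-s(t_j)-2m_j\},
\]
and $q=0$ otherwise. Then $0\le1-s(t)=O(e^{-bt})$ for every $b<1/(R+1)$.

Indeed, while $s\le1$, the function $F=\int u\cos x\,dx$ satisfies $\dot F\le-F+q$, so $\int u\,dx\le2F\le2m$. By induction, $E\le1$, and $1-E\le2m_j$ after the $j$-th pulse. Hence $U_{j+1}\le2m_j$, and for $j\ge1$
\[
m(t)\le e^{h-(t-t_j)}(m_j+2m_{j-1})\qquad\text{on }[t_j,t_{j+1}].
\]
Since $(t_{j+1}-t_j)-bR(t_{j+1}-t_{j-1})\to\infty$, a second induction gives $m_j\le Ce^{-bRt_j}\le Ce^{-bt_{j+1}}$. The claim follows from $1-s\le1-E+2m$.
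\end{rmk}

\section{Conclusion}

Under Assumption \ref{ass1}, a nonnegative heat flux and $\log_Rt+O(1)$ readings of the interface position regulate the one-phase Stefan problem at any rate up to $\pi^2\alpha/(4s_r^2)$, with $R$ given by \eqref{char}. The closed loop respects the model validity conditions and tolerates bounded sensor errors. Among deterministic strategies that read the position only at events and regulate all admissible profiles, this count is minimal up to an additive constant for every interior initial profile. The corresponding count for the two-phase problem, where the interface need not move monotonically, is not addressed here.

\end{document}
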